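# Exact Efficiency Bounds for Bias-Corrected Peaks-Over-Threshold Estimation of the CVaR under Convergent Tail Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional value-at-risk (CVaR) of a heavy-tailed loss can be estimated by averaging the largest observations, or by fitting a tail model above a lower threshold. Troop, Godin and Yu correct the leading bias of such a fit so that the threshold can be lowered. We determine how much can be gained by correcting every bias term. We assume that, above a known threshold, the tail is an absolutely convergent series or integral of powers with unknown exponents. The extreme value index is below $1/2$, and the second-order parameter is at most a known $\rho<0$. At levels $\alpha\to1$ with $1-\alpha=n^{-\tau+o(1)}$, a transition occurs at $\tau_*=2/(\pi(1-2\rho))$. For $\tau<\tau_*$, the sample average has the optimal rate, and the asymptotic minimax variance is an explicit difference of two arctangents. When $\log(1/(1-\alpha))$ is within order $(\log n)^{1/3}$ of $\tau_*\log n$, the minimax variance is smaller by a factor of order $(\log n)^{1/3}$, and its exact profile is given by the Airy function. For $\tau_*\le\tau<1$, the sample average has efficiency zero. One estimator attains both minimax variances and provides confidence intervals with uniformly correct asymptotic coverage in those two regimes.

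## 1 Introduction

The CVaR at level $\alpha$ is the expected loss beyond the $\alpha$-quantile. It is a standard objective in finance, insurance and risk-averse learning. Its *sample average* (SA) estimator uses about $n(1-\alpha)$ of the $n$ observations. The *peaks-over-threshold* (POT) approach uses a larger number $k$, and pays with a bias because the fitted tail model is only approximate.

Troop, Godin and Yu (2021), hereafter TGY, estimate and subtract the leading term of this bias. Their theory takes $k$ proportional to $n(1-\alpha)$ and keeps $\sqrt k\,A(n/k)$ bounded, where $A$ is the second-order auxiliary function. If $A(t)\sim ct^\rho$ and $1-\alpha=n^{-\tau}$, this means $\tau\ge1/(1-2\rho)$. They raise the question of exactly when POT is better than SA, and study it by comparing asymptotic variances for extreme value index $\xi<1/2$.

The Burr, Fréchet and half-$t$ tails in their experiments all have convergent expansions in powers, so one could go on correcting further terms. Each correction permits a lower threshold but adds variance. This leaves two questions:

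(i) Down to which level does an unlimited number of corrections give an unbounded gain over SA?

(ii) At less extreme levels, what is the smallest attainable variance?

We answer both for $\xi<1/2$ and tails with convergent expansions whose exponents are unknown.

**Related work.** Lower bounds for the extreme value index go back to Hall and Welsh (1984). Drees (2001) gives sharp minimax risks, Novak (2014) also treats extreme quantiles, and Carpentier and Kim (2015) find the cost of adaptation. These results bound the size of the deviation from a Pareto tail and leave its form free. Feuerverger and Hall (1999) fit one bias term explicitly.

The closest work is Zhou (2026). It uses the Müntz distance formula to find the cost, for the extreme value index, of a fixed number of power terms, and shows that this cost is unbounded as the number increases. We use the same formula, but our number of terms grows with $n$, and the cost for the CVaR has an explicit limit.

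For the CVaR itself, El Methni and Stupfler (2017) give limit laws of empirical estimators at intermediate levels. Bartl and Eckstein (2024) obtain optimal nonparametric deviation bounds without a tail model. We know of no earlier exact efficiency bound for the CVaR that accounts for bias correction to all orders.

Several of our tools come from other subjects. Frequency cutoffs are familiar from the estimation of analytic distributions (Golubev and Levit, 1996). Brown and Grabovsky (2024) find the sharp exponent for extrapolating mixtures of exponentials. Our grid of exponents adapts the products of Newman (1964) and Stenger (1993). The passage from a band-limited projection to an Airy limit parallels the bulk and edge limits of random matrix theory (Tracy and Widom, 1994).

**Major contributions.** First, we prove a lower bound with an exact constant for all estimators of the CVaR, both below the critical level and in the critical window. It holds locally around each of the three families above, and also at a generic fixed distribution near them. Second, we construct an estimator that corrects order $\log n\log\log n$ bias terms and attains the bound without knowing $\xi$. It follows that the unbounded gain extends to $2/\pi$ times the exponent $1/(1-2\rho)$, and no further.

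Section 2 defines the model. Section 3 states the lower bound, and Section 4 gives the estimator. Section 5 evaluates the efficiency of SA, and Section 6 concludes. Proofs are in Appendix A and examples in Appendix B.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. copies of a loss $X$ with continuous cdf $F$, and let $\bar F=1-F$. Write $p=1-\alpha$ and $m=np$.

**Definition 2.1 (VaR and CVaR).** The value-at-risk and the CVaR at level $\alpha$ are
$$q_\alpha=\inf\{x:F(x)\ge\alpha\},\qquad c_\alpha=q_\alpha+p^{-1}\mathbb E(X-q_\alpha)_+ .$$

Fix $u>0$, $\rho<0$, $M>1$ and a compact interval $\Xi\subset(0,1/2)$.

**Assumption 2.1 (Convergent expansion).** There are $\xi\in\Xi$, $C\in[1/M,M]$ and a signed measure $\mu$ on $(-\infty,\rho]$, with total variation $\|\mu\|\le M$, such that
$$\bar F(ux)=x^{-1/\xi}\Big(C+\int x^{z/\xi}\,\mu(dz)\Big),\qquad x\ge1. \tag{1}$$

Let $\mathcal F$ be the class of these distributions. An atomic $\mu$ gives a series of powers, and no form is imposed below $u$. We call $F$ *interior* if $1/M<C<M$, $\|\mu\|<M$ and $\inf_{x>u}x^{1+1/\xi}F'(x)>0$.

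For suitable constants, the Burr, Fréchet and half-$t$ distributions with $\xi<1/2$ are interior. If $\mu(\{\rho\})\ne0$ and $\rho\ne-\xi$, then $F$ satisfies the second-order assumption of TGY with parameter $\rho$. Both facts are checked in Appendix B.

**Assumption 2.2 (Levels).** $p=p_n\to0$ and $\log(1/p)/\log n\to\tau\in[0,1)$.

This assumption is in force throughout. Put
$$b=\tfrac12-\rho,\qquad \tau_*=\frac1{\pi b},\qquad \kappa_n=\frac1b\Big(\frac{\log n}{2\pi}\Big)^{1/3}.$$

**Definition 2.2.** The levels are *subcritical* if $\tau<\tau_*$. They are *critical* if
$$\frac{\log(1/p)-\tau_*\log n}{\kappa_n}\to s\in\mathbb R .$$

Our benchmark is $\hat c_{\rm SA}$, the average of the $\lfloor m\rfloor+1$ largest observations. Its variance is the familiar one. We include a short proof because we do not assume that $\sqrt m\,A(1/p)$ is bounded.

**Proposition 2.1.** Uniformly over $\mathcal F$,
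$$\sqrt{\frac m{V_{\rm SA}}}\Big(\frac{\hat c_{\rm SA}}{c_\alpha}-1\Big)\overset d\to\mathcal N(0,1),\qquad V_{\rm SA}=\frac{2\xi^2(1-\xi)}{1-2\xi}.$$

## 3 Efficiency Bound

**Definition 3.1 (Optimal variance).** For subcritical levels, let $\Omega=\sqrt{(\pi\tau)^{-2}-b^2}$, with $\Omega=\infty$ if $\tau=0$, and set
$$V_n=\frac{2\xi(1-\xi)}{\pi}\left[\frac1{1-2\xi}\arctan\frac{2\Omega}{1-2\xi}-\arctan2\Omega\right]. \tag{2}$$
For critical levels, with $\mathrm{Ai}$ the Airy function, set
$$V_n=\frac1{\kappa_n}\left(\frac{4\xi(1-\xi)}{1-2\xi}\right)^2\int_s^\infty\mathrm{Ai}(x)^2\,dx. \tag{3}$$

Let $\ell\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Let $Z$ be standard normal. The risk of an estimator $T_n$ is
$$R_n(T_n,F)=\mathbb E_F\,\ell\left(\sqrt{\frac m{V_n}}\Big(\frac{T_n}{c_\alpha(F)}-1\Big)\right).$$

To define neighborhoods of an interior $F_0$, consider the Banach space of signed measures $\nu$ on $(-\infty,\rho)$ with norm $\|\nu\|_1=\int(1-z)\,|\nu|(dz)$. Let $F_\nu$ agree with $F_0$ below $u$, and set
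$$\bar F_\nu(ux)=\bar F_0(ux)+x^{-1/\xi}\int(x^{z/\xi}-1)\,\nu(dz),\qquad x\ge1. \tag{4}$$
If $\|\nu\|_1$ is small, then $F_\nu$ is an interior member of $\mathcal F$ with the same $\xi$ and the same $\mu(\{\rho\})$.

**Theorem 3.1.** Suppose that the levels are subcritical or critical and that $F_0\in\mathcal F$ is interior. For every sufficiently small $\varepsilon>0$ and every sequence of estimators $T_n$, the following hold.

(a) We have
$$\liminf_{n\to\infty}\ \sup_{\|\nu\|_1<\varepsilon}R_n(T_n,F_\nu)\ \ge\ \mathbb E\,\ell(Z),$$
even if the supremum is restricted to finitely supported $\nu$.

(b) For every $\nu$ in the ball $\|\nu\|_1<\varepsilon$ outside a meagre set,
$$\limsup_{n\to\infty}R_n(T_n,F_\nu)\ \ge\ \mathbb E\,\ell(Z).$$

**Remark 3.1.** The estimator may use the whole sample and may know $F_0$, and hence $\xi$. Part (b) applies to limit theorems for a fixed distribution, which is the form used by TGY. No estimator can have a centered normal limit with variance smaller than $V_n$ at every $F_\nu$.

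**Remark 3.2.** It matters that the exponents in (1) are unknown. The theorem makes no claim for a model in which they are known to be multiples of $\rho$.

## 4 POT Estimator with Bias Correction to All Orders

We project the influence function of SA onto the scores of a Pareto model with many bias terms. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$ when applied to functions. Define
$$e_w(y)=e^{-wy}\mathbf 1_{\{y>0\}},\qquad \varphi_\xi=e_{1/2-\xi}-e_{1/2}.$$
With $L=\log n$ and $N=\lceil\log L\rceil$, let
$$h=\frac{\pi^2}{L+N^2},\qquad J=\lceil3N/h\rceil,\qquad w_j=b\cosh\big((j+\tfrac12)h\big),\quad0\le j<J. \tag{5}$$
Let $E^+$ be the span of the functions $e_{w_j}$ and of $y^ie_{1/2}(y)$ for $0\le i<N$. The function $e_{w_j}$ represents a bias term with exponent $z=\frac12-w_j$. The other $N$ functions absorb the error in a preliminary estimate of $\xi$.

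Set aside the first $n_1=\lceil n/L\rceil$ observations, and let $X_{[j]}$ be the $j$th largest of them. With $j_n=\lfloor\sqrt n\rfloor$, put
$$\hat\xi=\log_2\frac{X_{[j_n]}}{X_{[2j_n]}}+n^{-1/N},\qquad\hat q=X_{[\lceil n_1p\rceil]}.$$
The working threshold is $v=eu$. Let $\hat y=\hat\xi^{-1}\log(\hat q/v)$, and let $Y_i=\hat\xi^{-1}\log(X_i/v)$ when $X_i>v$.

**Definition 4.1 (All-order POT estimator).** Let $g$ be the orthogonal projection of $\varphi_{\hat\xi}(\cdot-\hat y)$ onto $E^+$. Define
$$\hat c=\hat q+\frac{\hat q\,e^{-\hat y/2}}{p\,(n-n_1)}\sum_{i>n_1,\ X_i>v}e^{Y_i/2}g(Y_i),\qquad\hat V=(1-\hat\xi)^2\|g\|^2. \tag{6}$$
If the preliminary estimates are undefined, or $\hat\xi\notin(0,1/2)$, or $\hat q\le v$, set $\hat c=\hat c_{\rm SA}$ and $\hat V=1$.

Without the projection, (6) would be $\hat q$ plus the average of $(X_i-\hat q)_+/p$. The estimator uses $u$ and $\rho$, but not $\xi$, $M$, $\Xi$ or $\tau$.

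**Theorem 4.1.** The following hold uniformly over $\mathcal F$.

(a) If the levels are subcritical or critical, then
$$\sqrt{\frac m{V_n}}\Big(\frac{\hat c}{c_\alpha}-1\Big)\overset d\to\mathcal N(0,1),\qquad\frac{\hat V}{V_n}\overset p\to1 .$$

(b) If $\tau_*\le\tau<1$, then $\sqrt m\,(\hat c/c_\alpha-1)\overset p\to0$.

**Corollary 4.1.** Suppose that the levels are subcritical or critical. Then
$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal F}R_n(T_n,F)=\mathbb E\,\ell(Z).$$
Moreover, if $\mathbb P(Z>z_{\delta/2})=\delta/2$, the interval $\hat c\,\big(1\pm z_{\delta/2}\sqrt{\hat V/m}\big)$ has coverage tending to $1-\delta$ uniformly over $\mathcal F$.

## 5 Comparison of Asymptotic Variance

For subcritical levels, the efficiency of SA is
$$\frac{V_n}{V_{\rm SA}}=\frac1{\pi\xi}\left[\arctan\frac{2\Omega}{1-2\xi}-(1-2\xi)\arctan2\Omega\right].$$
It equals one at $\tau=0$ and decreases strictly to zero as $\tau\uparrow\tau_*$. As $\tau\to0$, the loss of efficiency is asymptotic to $\frac{\pi^2}6(1-\xi)(1-2\xi)\tau^3$.

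The table evaluates this formula for two of the Fréchet distributions used by TGY. Here $\xi=1/\gamma$, $\rho=-1$ and $\tau_*\approx0.2122$.

| | $\tau=0.15$ | $\tau=0.20$ | $\tau=0.21$ | $\tau_*\le\tau<1$ |
|---|---|---|---|---|
| $\gamma=4$ | 0.995 | 0.921 | 0.651 | 0 |
| $\gamma=2.5$ | 0.998 | 0.972 | 0.842 | 0 |

In these examples, unlimited bias correction gains very little until the level is close to critical. The simulations of TGY use $\alpha=0.998$ and $n\le50000$, which corresponds to $\tau>0.57$. The gains they report therefore do not conflict with our bound.

## 6 Conclusion

For tails with convergent expansions and $\xi<1/2$, we have found the smallest asymptotic variance that any treatment of the bias can achieve, below the critical level and in the critical window. Above that window, we show only that the gain over SA is unbounded. We do not treat $\xi\ge1/2$ or adaptation to an unknown $\rho$. The asymptotics involve powers of $\log n$, and we make no claim about the finite-sample performance of (6).

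## A Proofs

We do not use the limit theorems of TGY. Constants in $O(\cdot)$ may depend on $\rho$, $M$ and $\Xi$. Any fixed power of $L$ is $e^{O(N)}$.

### A.1 Tail Estimates

**Lemma A.1.** Uniformly over $\mathcal F$, we have $c_\alpha\sim q_\alpha/(1-\xi)$. If $\bar F(q)=p(1+\eta)$ with $\eta\to0$, then
$$q/q_\alpha-1=O(|\eta|),\qquad q+p^{-1}\mathbb E(X-q)_+-c_\alpha=O(\eta^2q_\alpha).$$

*Proof.* We may differentiate (1) under the integral for $x>1$. For $x\ge e$, the function $(1-z)x^{z/\xi}$ on $(-\infty,\rho]$ is largest at $z=\rho$. Hence, uniformly as $x\to\infty$,
$$\bar F(ux)=Cx^{-1/\xi}\big(1+O(x^{\rho/\xi})\big),\qquad\frac{uxF'(ux)}{\bar F(ux)}\to\frac1\xi. \tag{7}$$
Integrating the first relation gives the claim on $c_\alpha$, and the second gives the claim on $q$. The last expression in the lemma equals $\int_{q_\alpha}^q(1-\bar F(x)/p)\,dx$, which is at most $|\eta|\,|q-q_\alpha|$ in absolute value. ∎

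### A.2 The Spaces of Bias Terms

Let $W$ be a finite list of positive numbers. Let $E$ be the span of the functions $y^ie_a(y)$, where $a\in W$ and $i$ is less than the multiplicity of $a$. Let $P$ be the orthogonal projection onto $E$. We use the Fourier transform $\hat f(\omega)=\int f(y)e^{i\omega y}dy$, and let $\mathcal B$ be the unitary operator with Fourier multiplier
$$\prod_{a\in W}\frac{a+i\omega}{a-i\omega}=\exp\Big(i\int_0^\omega D\Big),\qquad D(\omega)=\sum_{a\in W}\frac{2a}{a^2+\omega^2}.$$

We recall two classical facts. First, $f\in L^2(0,\infty)$ is orthogonal to $E$ exactly when $\hat f$ vanishes at the points $ia$, with multiplicity. By Blaschke factorization (Garnett, 1981, Chapter II), the orthogonal complement of $E$ in $L^2(0,\infty)$ is therefore $\mathcal BL^2(0,\infty)$. Thus
$$Pf=\mathcal B\,\mathbf 1_{(-\infty,0)}\,\mathcal B^*f,\qquad f\in L^2(0,\infty). \tag{8}$$
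Second, the Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that, for $w>0$,
$$\|e_w-Pe_w\|=\frac{B(w)}{\sqrt{2w}},\qquad B(w)=\prod_{a\in W}\frac{|a-w|}{a+w}. \tag{9}$$

We need two lists. The list $W^+$ consists of the $w_j$ in (5) and $N$ copies of $1/2$, and generates $E^+$. The list $W^-$ consists of one copy of $1/2$ and the $w_j$ obtained from (5) with $h=\pi^2/(L-N^2)$.

**Lemma A.2.**

(i) For $W^+$, we have $\sup_{b\le w\le L^2}B(w)\le n^{-1/2}e^{-N^2/2+O(N)}$.

(ii) If $f=\sum_{a\in W^-}d_ae_a$, then $\sum_a|d_a|\le n^{1/2}e^{-N^2/2+O(N)}\|f\|$.

(iii) For both lists, uniformly in $\omega$,
$$D(\omega)=\frac L{\pi\sqrt{b^2+\omega^2}}+O(N^2).$$

*Proof.* Let $G(x)=-\log\tanh(|x|/2)$. It is positive and decreasing in $|x|$, and $\int_0^\infty G=\pi^2/4$. Put $t_j=(j+\frac12)h$ for $j\in\mathbb Z$. The identity
$$\frac{\cosh t-\cosh t'}{\cosh t+\cosh t'}=\tanh\frac{t-t'}2\,\tanh\frac{t+t'}2$$
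shows that, for $w=b\cosh t$,
$$-\log\prod_{j=0}^{J-1}\frac{|w_j-w|}{w_j+w}=\sum_{j=-J}^{J-1}G(t-t_j). \tag{10}$$

(i) If $b\le w\le L^2$, we may take $0\le t\le2N+2\le Jh-(N-2)$. Comparing the terms on each side of $t$ with an integral bounds (10) from below by
$$\frac2h\int_h^{N-2}G=\frac{\pi^2}{2h}-O\Big(\log\frac1h+\frac{e^{-N}}h\Big)=\frac{L+N^2}2-O(N).$$
The factors coming from $1/2$ are at most one.

(ii) The product of $|d_a|$ and the distance from $e_a$ to the span of the other functions is at most $\|f\|$. By (9),
$$|d_a|\le\sqrt{2a}\,\|f\|/B_a(a),$$
where $B_a$ omits the factor belonging to $a$.

For $a=w_j$, the factor coming from $1/2$ is at least $(b-\frac12)/(b+\frac12)$. Minus the logarithm of the other factors is at most $\sum_{i\ne0}G(ih)\le\pi^2/(2h)$.

For $a=1/2$, we have $B_a(a)\ge\prod_j(w_j-b)/(w_j+b)$. By (10) with $t=0$, minus the logarithm of this product is at most $2G(h/2)+\pi^2/(2h)$.

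Finally, $\pi^2/(2h)=(L-N^2)/2$ and $G(h/2)=O(N)$, while $J$ and $\max_jw_j$ are $e^{O(N)}$. Summing over $a$ proves (ii).

(iii) The function $t\mapsto2b\cosh t/(b^2\cosh^2t+\omega^2)$ is unimodal on $[0,\infty)$ and bounded by $2/(b\cosh t)$. Substituting $\sinh t$ shows that its integral is $\pi/\sqrt{b^2+\omega^2}$. Its sum over $t_0,\dots,t_{J-1}$ is therefore
$$\frac{\pi}{h\sqrt{b^2+\omega^2}}+O(1+e^{-3N}/h).$$
We have $\pi/h=(L\pm N^2)/\pi$, and the copies of $1/2$ contribute at most $4N$. ∎

### A.3 The Limit of the Projection

We use van der Corput's inequality, which follows from one integration by parts. If $\phi'$ is monotone and $|\phi'|\ge\lambda$ on an interval $I$, then for an absolute constant $K$,
$$\Big|\int_Iae^{i\phi}\Big|\le\frac K\lambda\Big(\sup_I|a|+\int_I|a'|\Big). \tag{11}$$

**Lemma A.3.** Let $\xi_n\to\xi\in\Xi$ and $y_n=\log(1/p)+O(1)$. Let $g_n$ be the projection of $\varphi_{\xi_n}(\cdot-y_n)$ associated with either $W^+$ or $W^-$.

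(a) If $\tau\ge\tau_*$, then $\|g_n\|\to0$.

(b) Put $\sigma_n=1$ for subcritical levels and $\sigma_n=\kappa_n$ for critical levels. Then
$$\gamma_n(x)=\sigma_ng_n(y_n+\sigma_nx)$$
converges in $L^2(\mathbb R)$ to a nonzero limit, and $(1-\xi)^2\|g_n\|^2\sim V_n$.

*Proof.* Let $\mathcal U_n$ have Fourier multiplier $e^{i\Theta_n}$, where $\Theta_n(0)=0$ and $\Theta_n'=y_n-D$. By (8),
$$g_n(y_n+\cdot)=\mathcal U_n^*\,\mathbf 1_{(-\infty,0)}\,\mathcal U_n\varphi_{\xi_n},\qquad\mathcal U_nf(y)=\frac1{2\pi}\int\hat f(\omega)e^{i(\Theta_n(\omega)-\omega y)}d\omega. \tag{12}$$
The function $\Theta_n'$ is even and increasing in $|\omega|$. Also,
$$\hat\varphi_\xi(\omega)=\frac\xi{(\frac12-\xi-i\omega)(\frac12-i\omega)}.$$

*Subcritical levels and part (a).* Set $\Omega=0$ when $\tau\ge\tau_*$. By Lemma A.2(iii), $\Theta_n'/L$ converges uniformly to $\tau-1/(\pi\sqrt{b^2+\omega^2})$. This limit is negative for $|\omega|<\Omega$ and positive for $|\omega|>\Omega$.

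Let $\hat f$ be smooth with compact support in $\{|\omega|<\Omega\}$. For $y>0$ and large $n$, the derivative of the phase in (12) is at most $-(cL+y)$ on the support, for some $c>0$. Applying (11) on each half-line gives $|\mathcal U_nf(y)|=O(1/(L+y))$. Hence $\|\mathbf 1_{(0,\infty)}\mathcal U_nf\|\to0$.

If the support lies in $\{|\omega|>\Omega\}$, the same argument for $y<0$ gives $\|\mathbf 1_{(-\infty,0)}\mathcal U_nf\|\to0$.

Sums of functions of these two kinds are dense in $L^2$. So the projections $\mathcal U_n^*\mathbf 1_{(-\infty,0)}\mathcal U_n$ converge strongly to the projection onto the frequency band $(-\Omega,\Omega)$. Since $\varphi_{\xi_n}\to\varphi_\xi$ in $L^2$, the functions $g_n(y_n+\cdot)$ converge in $L^2$, and
$$\|g_n\|^2\to\frac{\xi^2}\pi\int_0^\Omega\frac{d\omega}{\big(\omega^2+(\frac12-\xi)^2\big)\big(\omega^2+\frac14\big)}.$$
This is zero if $\Omega=0$. Otherwise, partial fractions give (2) divided by $(1-\xi)^2$.

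*Critical levels.* Put $\theta_n(t)=\Theta_n(t/\kappa_n)$. We have $\kappa_n^3=L/(2\pi b^3)$ and $N^2=o(\kappa_n)$. Expanding Lemma A.2(iii) at zero therefore gives $\theta_n'(t)\to s+t^2$ locally uniformly. Define
$$\Psi_n(x)=\kappa_n(\mathcal U_n\varphi_{\xi_n})(\kappa_nx)=\frac1{2\pi}\int\hat\varphi_{\xi_n}(t/\kappa_n)\,e^{i(\theta_n(t)-tx)}\,dt .$$

Fix a large $R$. By monotonicity, $\theta_n'\ge R^2/2$ on $|t|\ge R$ for all large $n$. The functions $\hat\varphi_{\xi_n}$ have uniformly bounded supremum and variation. By (11), the range $|t|\ge R$ contributes $O(1/(R^2+|x|))$ for $x\le0$, with a constant independent of $R$. Its norm in $L^2(-\infty,0)$ is thus $O(1/R)$. The same bound applies to the range $|t|\ge R$ in
$$\mathrm{Ai}(s-x)=\frac1{2\pi}\int e^{i((s-x)t+t^3/3)}dt .$$

On $|t|\le R$, Plancherel's theorem and bounded convergence allow us to pass to the limit in $L^2(dx)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
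$$\Psi_n\to\hat\varphi_\xi(0)\,\mathrm{Ai}(s-\cdot)\quad\text{in }L^2(-\infty,0),\qquad\hat\varphi_\xi(0)=\frac{4\xi}{1-2\xi}.$$

By (12), $\gamma_n$ is obtained by applying the multiplier $e^{-i\theta_n}$ to $\mathbf 1_{(-\infty,0)}\Psi_n$. These multipliers have modulus one and converge pointwise, so $\gamma_n$ converges in $L^2$. Finally,
$$\kappa_n\|g_n\|^2=\|\gamma_n\|^2\to\hat\varphi_\xi(0)^2\int_s^\infty\mathrm{Ai}(x)^2\,dx,$$
which gives (3). ∎

Part (b) has the following consequence by dominated convergence. If the functions $r_n$ are uniformly bounded on $(0,\infty)$ and $r_n(y_n+\sigma_nx)\to1$ for each $x$, then
$$\int g_n^2\,r_n\sim\|g_n\|^2. \tag{13}$$

### A.4 Proof of Theorem 3.1

We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each $t\in\mathbb R$,
$$\log\frac{dP_{n,t}}{dP_{n,0}}=t\Delta_n-\frac{t^2}2+o_p(1),\qquad\Delta_n\overset d\to\mathcal N(0,1),$$
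under $P_{n,0}$. Then any estimators $\hat t_n$ satisfy
$$\sup_I\ \liminf_n\ \max_{t\in I}\mathbb E_{n,t}\,\ell(\hat t_n-t)\ge\mathbb E\,\ell(Z), \tag{14}$$
where $I$ ranges over the finite subsets of $\mathbb R$.

*Construction.* For $X>u$, let $Y=\xi^{-1}\log(X/u)$. Under $F_0$, it has a sub-probability density $e^{-y}\varrho(y)$ on $(0,\infty)$. Here $\varrho$ is bounded away from zero and $\varrho(y)\to C$ as $y\to\infty$.

Put $q=q_\alpha(F_0)$ and $y_n=\xi^{-1}\log(q/u)$. By (7), $Ce^{-y_n}\sim p$. For $X>u$,
$$(X-q)_+=qe^{-y_n/2}e^{Y/2}\varphi_\xi(Y-y_n). \tag{15}$$

Let $g$ be the projection of $\varphi_\xi(\cdot-y_n)$ associated with $W^-$. Since $e_{1/2}$ belongs to this space,
$$\langle g,e_{1/2}\rangle=\frac{\xi}{1-\xi}\,e^{-y_n/2}=o(\|g\|).$$
The last step uses Lemma A.3(b), together with the fact that $p$ is polynomially small at critical levels. Write
$$g^\circ=g-\langle g,e_{1/2}\rangle e_{1/2}=\sum_{a\in W^-}d_ae_a,\qquad\epsilon_n=\frac{\sqrt{C/n}}{\|g\|}.$$
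Lemma A.2(ii) gives
$$\epsilon_n\sum_a|d_a|\to0. \tag{16}$$

For fixed $t\in\mathbb R$, define $F_{n,t}$ by adding $t\epsilon_ne^{-y/2}g^\circ(y)$ to the density of $Y$. This function integrates to zero because $g^\circ$ is orthogonal to $e_{1/2}$. Integrating it over $(y,\infty)$ shows that $F_{n,t}=F_\nu$, where $\nu$ has mass $t\epsilon_nd_a/(a+\frac12)$ at $z=\frac12-a<\rho$, for each $a\ne\frac12$. By (16), $\|\nu\|_1\to0$. In particular, $F_{n,t}\in\mathcal F$ for large $n$.

*Likelihood ratio.* For one observation, the likelihood ratio is $1+tS_n/\sqrt n$, where
$$S_n=\frac{\sqrt C\,e^{Y/2}g^\circ(Y)}{\|g\|\,\varrho(Y)}\,\mathbf 1_{\{X>u\}}.$$
We have $\mathbb ES_n=0$. Equation (13) with $r_n=C/\varrho$ gives $\mathbb ES_n^2\to1$. Since every $a\ge1/2$, equation (16) gives $\sup|S_n|=o(\sqrt n)$.

Therefore $n^{-1/2}\sum_iS_n(X_i)$ is asymptotically standard normal by Lindeberg's theorem, and $n^{-1}\sum_iS_n(X_i)^2\to1$ in probability by Chebyshev's inequality. A Taylor expansion of the logarithm gives the condition required for (14).

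*Change in the CVaR.* By the Cauchy–Schwarz inequality,
$$|\bar F_{n,t}(q)-p|\le|t|\epsilon_n\|g\|e^{-y_n/2}=O(p/\sqrt m).$$
Also $\langle g^\circ,\varphi_\xi(\cdot-y_n)\rangle=\|g\|^2-\langle g,e_{1/2}\rangle^2\sim\|g\|^2$. Lemma A.1 and (15) now give
$$c_\alpha(F_{n,t})-c_\alpha(F_0)=\frac{qe^{-y_n/2}}p\,\epsilon_n\|g\|^2(t+o(1))+O(q/m)=\frac{q\|g\|}{\sqrt m}(t+o(1)).$$
By Lemmas A.1 and A.3,
$$c_\alpha(F_{n,t})/c_\alpha(F_0)-1=(t+o(1))\sqrt{V_n/m}.$$

Put $\hat t_n=\sqrt{m/V_n}\,(T_n/c_\alpha(F_0)-1)$. The argument of $\ell$ in $R_n(T_n,F_{n,t})$ is $(1+o(1))(\hat t_n-t+o(1))$, where both error terms are deterministic. Since $\ell$ is continuous with a finite limit at infinity, these errors change the risk by $o(1)$. Part (a) follows from (14).

*Part (b).* For fixed large $n$, the map $\nu\mapsto R_n(T_n,F_\nu)$ is continuous. Indeed, $F_\nu$ is continuous in total variation, and $|c_\alpha(F)-c_\alpha(F')|\le p^{-1}\int|\bar F-\bar F'|$. Hence, for large $j$, the sets
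$$O_j=\bigcup_{n\ge j}\big\{\nu:R_n(T_n,F_\nu)>\mathbb E\,\ell(Z)-1/j\big\}$$
are open in the ball. They are also dense, because part (a) can be applied with any $F_\nu$ in place of $F_0$. The complement of their intersection is meagre, and (b) holds on the intersection. By Baire's theorem, this intersection is dense in the ball. ∎

### A.5 Proof of Theorem 4.1 and Corollary 4.1

It suffices to consider an arbitrary sequence of distributions in $\mathcal F$. Passing to a subsequence, we may assume that their indices converge. We suppress the subscript $n$ on $F$, $\xi$ and $C$.

*Preliminary estimates.* The variable $\bar F(X_{[j]})$ is a uniform order statistic, so it equals $(j/n_1)(1+O_p(j^{-1/2}))$. With (7), this gives $\log_2(X_{[j_n]}/X_{[2j_n]})=\xi+O_p(n^{-c})$ for some $c>0$. Thus, with probability tending to one,
$$0\le\hat\xi-\xi\le2n^{-1/N},\qquad|\bar F(\hat q)/p-1|\le L/\sqrt m. \tag{17}$$

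We condition on the first $n_1$ observations and treat $(\hat\xi,\hat q)$ as an arbitrary deterministic sequence satisfying (17). The limits obtained then hold unconditionally.

Put $\zeta=\hat\xi/\xi-1$ and $C'=Ce^{-1/\xi}$. Then $0\le\zeta=O(n^{-1/N})$ and $\zeta L\to0$. By (7), $C'e^{-\hat y}\sim p$, so Lemma A.3 applies with $y_n=\hat y$. This already proves $\hat V\sim V_n$. Lemma A.1 gives $\hat q\sim q_\alpha$ and
$$\hat q+p^{-1}\mathbb E(X-\hat q)_+=c_\alpha+O(q_\alpha L^2/m). \tag{18}$$

*Bias.* Write (1) as $\bar F(ux)=\int x^{-\theta}\Lambda(d\theta)$. The measure $\Lambda$ has mass $C$ at $1/\xi$, and its remaining part has variation at most $M$ and lies on $\theta\ge(1-\rho)/\xi$. On $(0,\infty)$, the variable $Y=\hat\xi^{-1}\log(X/v)$ has sub-probability density
$$f(y)=\int\theta\hat\xi\,e^{-\theta}e^{-\theta\hat\xi y}\,\Lambda(d\theta).$$

Define
$$H=e^{Y/2}g(Y)\mathbf 1_{\{X>v\}},\qquad H_0=e^{Y/2}\varphi_{\hat\xi}(Y-\hat y)\mathbf 1_{\{X>v\}}.$$
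As in (15), $(X-\hat q)_+=\hat qe^{-\hat y/2}H_0$. Since $g-\varphi_{\hat\xi}(\cdot-\hat y)$ is orthogonal to $E^+$, formula (9) gives
$$|\mathbb EH-\mathbb EH_0|\le\|\varphi_{\hat\xi}\|\int\theta\hat\xi e^{-\theta}\,B\big(\theta\hat\xi-\tfrac12\big)\,|\Lambda|(d\theta).$$
We split the integral according to the value of $w=\theta\hat\xi-\frac12$.

- At the leading atom, $w=\frac12+\zeta$. The $N$ copies of $1/2$ give $B(w)\le\zeta^N\le n^{-1}e^{O(N)}$.
- Elsewhere $w\ge b$, because $\zeta\ge0$. For $w\le L^2$, Lemma A.2(i) applies.
- For $w>L^2$, we have $\theta>L^2$. Here $B\le1$ and $\theta e^{-\theta}\le L^2e^{-L^2}$.

Altogether,
$$|\mathbb EH-\mathbb EH_0|\le n^{-1/2}e^{-N^2/2+O(N)}. \tag{19}$$

*Variance.* We have
$$e^yf(y)=(1+\zeta)C'e^{-\zeta y}+O(e^{\rho y}),$$
which is uniformly bounded on $(0,\infty)$. Hence $\mathbb EH^2=\int g^2e^yf\,dy=O(\|g\|^2)$.

The factor $\hat qe^{-\hat y/2}/p$ in (6) is asymptotic to $q_\alpha/\sqrt{C'p}$. By (18) and (19), the conditional bias of $\hat c$ is therefore $o(q_\alpha L^{-1}m^{-1/2})$. If $\tau\ge\tau_*$, then $\|g\|\to0$, and Chebyshev's inequality proves part (b).

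For subcritical or critical levels, (13) gives $\mathbb EH^2\sim C'\|g\|^2$. Moreover, $(\mathbb EH)^2=O(p)=o(\|g\|^2)$. The conditional standard deviation of $\hat c$ is thus asymptotic to
$$q_\alpha\|g\|/\sqrt m\sim c_\alpha\sqrt{V_n/m}.$$
The bias is negligible in comparison, since $\|g\|$ is at least of order $L^{-1/6}$.

*Normality.* Fix $\eta>0$ and put $x=(Y-\hat y)/\sigma_n$. The event $|H|>\eta\sqrt n\|g\|$ is
$$|\gamma_n(x)|>\eta\,\sigma_n^{1/2}\|\gamma_n\|\,\big(ne^{-\hat y-\sigma_nx}\big)^{1/2}.$$
We have $ne^{-\hat y}=n^{1-\tau+o(1)}$ and $\sigma_n=o(L)$. So the right side tends to infinity uniformly on bounded sets of $x$. Since $\gamma_n$ converges in $L^2$, the integral of $\gamma_n^2$ over the set above tends to zero. As $e^yf(y)$ is bounded, this is Lindeberg's condition. Part (a) follows.

For Corollary 4.1, the upper bound on the risk and the coverage statement follow from part (a). The lower bound is Theorem 3.1(a) at a Pareto distribution with $C=1$ and $\mu=0$. ∎

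### A.6 Proof of Proposition 2.1

Let $\hat R(x)=x+m^{-1}\sum_{i\le n}(X_i-x)_+$. Repeat the variance and Lindeberg calculations of Section A.5 for the whole sample, with $\hat\xi=\xi$, $\hat q=q_\alpha$, $g=\varphi_\xi(\cdot-\hat y)$ and $\sigma_n=1$. They show that $\hat R(q_\alpha)$ has the stated limit, since it is unbiased and $(1-\xi)^2\|\varphi_\xi\|^2=V_{\rm SA}$.

Let $\tilde q$ be the $(\lfloor m\rfloor+1)$th largest observation. Lemma A.1 gives $\tilde q-q_\alpha=O_p(q_\alpha/\sqrt m)$. Between these two points, the slope of $\hat R$ is $1-m^{-1}\#\{i:X_i>x\}=O_p(1/\sqrt m)$. Therefore
$$\hat c_{\rm SA}=\tilde q+\frac m{\lfloor m\rfloor+1}\big(\hat R(\tilde q)-\tilde q\big)=\hat R(q_\alpha)+O_p(q_\alpha/m).\qquad∎$$

## B Examples of Heavy-tailed Distributions

**Burr.** For $x>1$,
$$\bar F(x)=(1+x^c)^{-d}=\sum_{j\ge0}\binom{-d}jx^{-c(d+j)}.$$
Hence (1) holds for any $u>1$, with $\xi=1/(cd)$ and $\rho=-1/d$.

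**Fréchet.** For $x>0$,
$$\bar F(x)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}x^{-\gamma j}.$$
Hence (1) holds for any $u>0$, with $\xi=1/\gamma$ and $\rho=-1$.

**Half-$t$.** With $d$ degrees of freedom, the density is proportional to $x^{-d-1}(1+d/x^2)^{-(d+1)/2}$. Expanding and integrating gives (1) for any $u>\sqrt d$, with $\xi=1/d$ and $\rho=-2/d$.

In each case the density is positive and asymptotic to a multiple of $x^{-1-1/\xi}$. The distribution is therefore interior once $\xi\in\Xi$ and $M$ is large enough.

**The second-order condition.** Let $U$ be the inverse of $1/\bar F$. The function used by TGY is $A(t)=tU''(t)/U'(t)-\xi+1$. It equals $(\bar F/F')'(x)-\xi$ at $x=U(t)$. Put $S(y)=\bar F(ue^{\xi y})$ and $Q=-S/S'$, so that $(\bar F/F')'=\xi Q+Q'$.

If $\mu_\rho=\mu(\{\rho\})\ne0$, dominated convergence in (1) and its first two derivatives gives
$$Q-1\sim\rho\,(\mu_\rho/C)\,e^{\rho y},\qquad Q'\sim\rho^2(\mu_\rho/C)\,e^{\rho y}.$$
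Since $t\sim e^y/C$, we obtain, for $\rho\ne-\xi$,
$$A(t)\sim\rho(\xi+\rho)\,\mu_\rho\,C^{\rho-1}t^\rho .$$
Thus $A$ tends to zero, is eventually of constant sign, and $|A|$ is regularly varying with index $\rho$. The perturbations (4) leave $\mu_\rho$ unchanged, so they preserve these properties.
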